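\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{defin}[theor]{Definition}

\title{A Short Proof of the Growth Laws for Random Max Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsoukanis proved that Gaussian max filters over the reflection groups $S_d$, $B_d$ and $D_d$ have limiting distortion $\Theta(d^{3/2})$, with explicit upper bounds. We give a shorter proof that keeps every constant. The main step, a lower bound on the covariance of order statistics, comes from exchanging two adjacent uniform spacings and applying the Cauchy--Schwarz inequality once. One more paragraph shows that the upper bounds on the distortion are asymptotically sharp, which had been left open. We also give short proofs that an orbit-separating, homogeneous, piecewise-linear invariant is bi-Lipschitz and that its optimal lower constant is attained.
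\end{abstract}

\section{Introduction}

When data is defined only up to a group of symmetries, it is usually passed through an invariant map before anything else is done with it. Such a map should keep different orbits apart, and it should change their distances as little as possible. Max filters~\cite{cahill} provide invariant maps for every finite orthogonal group. For the infinite families of reflection groups, Tsoukanis~\cite{tsoukanis} determined how much a max filter with many Gaussian templates distorts distances. The purpose of this paper is to simplify that proof.

\subsection*{Notation}

Let $G\le O(d)$ be finite, let $[x]$ be the orbit of $x$, and put $d_G(x,y):=\min_{g\in G}\|x-gy\|_2$. For a $G$-invariant map $f\colon\R^d\to\R^m$, we denote by $a(f)$ and $b(f)$ the infimum and the supremum of
\[
\frac{\|f(x)-f(y)\|_2}{d_G(x,y)},\qquad [x]\neq[y].
\]
The \emph{distortion} of $f$ is $\kappa(f):=b(f)/a(f)$. The vector ${\uparrow}x$ lists the coordinates of $x$ in increasing order, and $|x|$ is the vector of their absolute values.

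\subsection*{Class of Maps}

\begin{defin}\label{def:pl}
A map $h\colon\R^n\to\R^m$ is \emph{homogeneous piecewise linear} if it is continuous, satisfies $h(tx)=th(x)$ for $t\ge0$, and agrees at each point with some member of a fixed finite set of affine maps.
\end{defin}

Such a map is Lipschitz, and it is linear on each of finitely many closed polyhedral cones that cover $\R^n$ (Proposition~\ref{prop:cones}). Our main example is the \emph{max filter} with templates $A=(a_1,\dots,a_D)$,
\[
f_A(x):=\Bigl(\max_{g\in G}\inner{a_j}{gx}\Bigr)_{j=1}^D .
\]

\subsection*{Injectivity Implies Stability}

We begin with the qualitative statement, which is \cite[Thm.~1.2]{tsoukanis}. A \emph{polyhedron} is an intersection of finitely many closed half-spaces. We use the basic fact that a linear image of a polyhedron is a polyhedron, and so is closed~\cite[Thm.~19.3]{rockafellar}.

\begin{theor}\label{thm:stable}
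Let $G\le O(d)$ be finite, and let $f\colon\R^d\to\R^m$ be $G$-invariant and homogeneous piecewise linear. If $f$ separates orbits, then $0<a(f)\le b(f)<\infty$.
\end{theor}

\begin{proof}
Put $q(x,y):=\min_g\|x-gy\|_1\ge d_G(x,y)$. The map $(x,y)\mapsto(f(x)-f(y),q(x,y))$ is homogeneous piecewise linear, so its image is a finite union of polyhedra and is closed. Since $f$ separates orbits, the point $(0,1)$ lies outside this image, at some distance $a>0$. Thus $\|f(x)-f(y)\|_2\ge a$ whenever $q(x,y)=1$, and scaling gives $a(f)\ge a$. If $L$ is a Lipschitz constant of $f$, then $\|f(x)-f(y)\|_2=\|f(x)-f(gy)\|_2\le L\|x-gy\|_2$ for every $g$, so $b(f)\le L$.
\end{proof}

\subsection*{Main Results}

\noindent\textbf{1. A short proof of the growth laws.}
For a reflection group $G$ and i.i.d.\ standard Gaussian templates, $\kappa(f_A)$ tends almost surely to a constant $\kappa_G$ as $D\to\infty$. The main theorem of~\cite{tsoukanis} (Theorem~2.6 there, Theorem~\ref{thm:growth} here) bounds the two eigenvalues that determine $\kappa_G$, and gives the middle column below. We prove all of its assertions.
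\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Group & Limiting distortion $\kappa_G$ & $\lim\kappa_G/d^{3/2}$\\
\hline
$S_d$ on $\R^d$ or $\mathbf 1^\perp$ & $\Theta(d^{3/2})$, at most $\sqrt{\tfrac2\pi d(d+1)(d+2)}$ & $\sqrt{2/\pi}$\\
$B_d$, $D_d$ & $\Theta(d^{3/2})$, at most $\sqrt{\tfrac8\pi d(d+1)(d+2)}$ & $\sqrt{8/\pi}$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{2. The leading constants.}
The last column is Proposition~\ref{prop:sharp}. It confirms what the computations in~\cite{tsoukanis} suggest and \cite[Rem.~2.7(iii)]{tsoukanis} leaves unproved. The proof of the growth laws does not depend on it.

\smallskip
\noindent\textbf{3. Attainment of the lower constant.}
For every finite $G$ and every invariant map in our class, the infimum $a(f)$ is attained \cite[Cor.~5.7]{tsoukanis}. We prove this in one paragraph (Proposition~\ref{prop:attained}).

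\subsection*{Relation to Prior Work}

Mixon and Packer~\cite{mixonpacker} reduced the distortion of a max filter over a reflection group to the condition number of a matrix. The limiting matrix $M_G$ and the growth laws are due to Tsoukanis~\cite{tsoukanis}, whose proof is the only earlier one we know. It consists of three eigenvalue estimates, and we treat each one differently.

For the lower bound on $\lambda_{\min}(M_G)$, the proof in~\cite{tsoukanis} uses the Markov property of order statistics. It conditions on the odd and on the even ones, averages the results, and estimates each conditional variance by an extremal inequality for bounded densities. Lemma~\ref{lem:floor} obtains the same constant from one symmetry of the simplex, without conditioning and without that inequality.

For the upper bound on $\lambda_{\min}(M_G)$, the proof in~\cite{tsoukanis} estimates a central gap. This requires a hazard-rate condition on each population, negative Dirichlet moments, and a separate case for small $d$. We find a small gap by pigeonhole, for the three groups at once. The only input is Pr\'ekopa's theorem on log-concave marginals, and the constant drops from $2662$ to $16$.

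For $\lambda_{\max}(M_G)$, the proof in~\cite{tsoukanis} quotes a theorem of Hoeffding~\cite{hoeffding}. The half of it that is needed follows from Fatou's lemma, and we include the argument. Our reductions of $D_d$ to $B_d$ and of $\mathbf 1^\perp$ to $\R^d$ are condensed from~\cite{tsoukanis}.

Several ingredients are classical. Bounding a variance from below by a covariance with a test variable is the Cram\'er--Rao method. Our test variables come from the tridiagonal inverse covariance matrix of uniform order statistics, which is used in~\cite{tsoukanis} to check sharpness for the uniform law. Their orthogonality expresses the linear regression of one uniform order statistic on another, a property familiar from work on maximal correlation~\cite{papadatos}. Lemma~\ref{lem:gap} is standard in reliability theory~\cite{barlow}.

In~\cite{tsoukanis}, Theorem~\ref{thm:stable} is deduced from a comparison lemma for piecewise-linear functions due to Sverdlov, Davidson, Dym and Amir~\cite{sverdlov}; see~\cite{tsoukanis} for its earlier history. We borrow their passage to the $\ell_1$ norm but do not need the lemma. Attainment is proved in~\cite{tsoukanis} by an induction over tangent cones and stabilizers. That induction also treats certain local problems attached to pairs of cones. We do not revisit those, nor the estimates in~\cite{tsoukanis} for finite $D$.

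\subsection*{Organization}

\begin{itemize}
\item Section~\ref{sec:filters} recalls the reduction to $M_G$ and states the growth laws.
\item Section~\ref{sec:lemmas} contains the two lemmas.
\item Section~\ref{sec:proofs} proves the growth laws and then identifies the leading constants.
\item Section~\ref{sec:pl} concerns arbitrary finite groups and is independent of Sections~\ref{sec:filters}--\ref{sec:proofs}.
\end{itemize}

\section{Random Max Filters over Reflection Groups}\label{sec:filters}

\subsection{The Chamber Chart}

Let $G\le O(d)$ be a finite reflection group with closed fundamental chamber $C$. This is a convex cone that meets each orbit $[x]$ in a single point $\Lambda_G(x)$, and its interior points have trivial stabilizer~\cite[\S1.12]{humphreys}. We use the following chambers.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
$G$ & $C$ & $\Lambda_G(x)$\\
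\hline
$S_d$ (permutations) & $x_1\le\dots\le x_d$ & ${\uparrow}x$\\
$B_d$ (signed permutations) & $0\le x_1\le\dots\le x_d$ & $y:={\uparrow}|x|$\\
$D_d$ (evenly signed permutations) & $|x_1|\le x_2\le\dots\le x_d$ & $(y_1\prod_i\operatorname{sign}x_i,\,y_2,\dots,y_d)$\\
\hline
\end{tabular}
\end{center}

\subsection{Random Templates: A Spectral Reduction}

\begin{defin}
For $\xi\sim N(0,I_d)$, put
\[
Z:=\Lambda_G(\xi),\qquad \mu:=\EX Z,\qquad M_G:=\EX ZZ^{\top},\qquad
\kappa_G:=\Bigl(\frac{\lambda_{\max}(M_G)}{\lambda_{\min}(M_G)}\Bigr)^{1/2}.
\]
\end{defin}

The vector $Z$ has the law of $\xi$ conditioned on $C$. Its density is therefore proportional to $e^{-\|z\|_2^2/2}\mathbf 1_C(z)$, which is log-concave. Since $Z$ has a density, $M_G\succeq\Cov(Z)\succ0$. Since $M_G\succeq\mu\mu^\top$ and $\|Z\|_2=\|\xi\|_2$,
\begin{equation}\label{eq:trace}
\|\mu\|_2^2\ \le\ \lambda_{\max}(M_G)\ \le\ \tr M_G=d .
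\end{equation}
Another choice of chamber only conjugates $M_G$.

\begin{theor}[{\cite[Thms.~2.4 and~2.5]{tsoukanis}}]\label{thm:limit}
Let $a_1,a_2,\dots$ be i.i.d.\ $N(0,I_d)$. Almost surely, $a(f_A)>0$ for all $D\ge d$, and $\kappa(f_A)\to\kappa_G$ as $D\to\infty$. For the sign group $\{\pm1\}^d$ with $d\ge2$, we have $\kappa_G^2=1+2d/(\pi-2)$. For the dihedral group of order $2k$, the eigenvalues of $M_G$ are $1\pm\frac k\pi\sin\frac\pi k$.
\end{theor}

\begin{proof}
We repeat the argument of~\cite{tsoukanis} for completeness. If $R$ is the $D\times d$ matrix with rows $\Lambda_G(a_j)^\top$, then $a(f_A)^2$ and $b(f_A)^2$ are the extreme eigenvalues of $R^\top R$ \cite[Lem.~9]{mixonpacker}. Almost surely, the first $d$ rows are linearly independent because $Z$ has a density, and $R^\top R/D\to M_G$ by the strong law of large numbers.

For the sign group, $Z=|\xi|$ and $M_G=(1-\frac2\pi)I+\frac2\pi\mathbf 1\mathbf 1^\top$. For the dihedral group, choose coordinates in which $C$ is the sector $|\theta|\le\pi/(2k)$. The angle $\theta$ of $Z$ is uniform and independent of $\|Z\|_2$, so $M_G=\diag(1+\EX\cos2\theta,\,1-\EX\cos2\theta)$, where $\EX\cos2\theta=\frac k\pi\sin\frac\pi k$.
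\end{proof}

The remaining families are the subject of the main theorem. From now on, put
\[
c:=\frac1{\sqrt{2\pi}}\quad\text{for }S_d,\qquad\qquad c:=\sqrt{\frac2\pi}\quad\text{for }B_d\text{ and }D_d.
\]
These are the maxima of the normal and half-normal densities, and $1/(4c^2)$ equals $\pi/2$ and $\pi/8$, respectively.

\begin{theor}[{\cite[Thm.~2.6]{tsoukanis}}]\label{thm:growth}
Let $G$ be $S_d$, $B_d$ or $D_d$, acting on $\R^d$. Then
\[
(1-o(1))\,d\le\lambda_{\max}(M_G)\le d,\qquad
\frac1{4c^2(d+1)(d+2)}\le\lambda_{\min}(M_G)\le\frac{16}{d^2}.
\]
Consequently $\kappa_G=\Theta(d^{3/2})$ and $\kappa_G\le2c\sqrt{d(d+1)(d+2)}$. For $d\ge2$, restricting the action of $S_d$ to $\mathbf 1^\perp$ changes neither $\lambda_{\max}(M_G)$ nor $\lambda_{\min}(M_G)$.
\end{theor}

\section{Two Lemmas on Order Statistics}\label{sec:lemmas}

Let $U_1<\dots<U_d$ be the order statistics of $d$ independent uniform variables on $(0,1)$, and put $U_0:=0$ and $U_{d+1}:=1$. The vector of spacings $V_j:=U_j-U_{j-1}$, $1\le j\le d+1$, is uniform on the standard simplex. In particular, the spacings are exchangeable, and
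\begin{equation}\label{eq:moments}
\EX V_j^2=2s,\qquad \EX V_jV_k=s\quad(j\ne k),\qquad\text{where } s:=\frac1{(d+1)(d+2)} .
\end{equation}

\begin{lem}\label{lem:floor}
Let $c>0$, and let $Q\colon(0,1)\to\R$ be square integrable with $Q(v)-Q(u)\ge(v-u)/c$ for $u<v$. Then $X:=(Q(U_1),\dots,Q(U_d))$ satisfies $\Cov(X)\succeq\frac{s}{4c^2}I_d$.
\end{lem}

\begin{proof}
Put $T_i:=V_i-V_{i+1}$ for $1\le i\le d$, so that $\EX T_i=0$ and $\EX T_i^2=2s$. Exchanging $V_i$ with $V_{i+1}$ preserves the law of the spacings. It changes $T_i$ to $-T_i$, moves $U_i$ to $U_i-T_i$, and fixes every other $U_j$. Hence $\EX T_iX_j=0$ for $j\neq i$, while
\[
\EX T_iX_i=\tfrac12\EX\bigl[T_i\bigl(Q(U_i)-Q(U_i-T_i)\bigr)\bigr]\ \ge\ \frac{\EX T_i^2}{2c}=\frac sc .
\]
For a unit vector $w\in\R^d$, it follows that $\Cov(\inner wT,\inner wX)\ge s/c$. With $w_0=w_{d+1}=0$ we have $\inner wT=\sum_{j=1}^{d+1}(w_j-w_{j-1})V_j$. These coefficients sum to zero, so \eqref{eq:moments} gives $\Var\inner wT=s\sum_j(w_j-w_{j-1})^2\le4s$. By the Cauchy--Schwarz inequality, $(s/c)^2\le4s\Var\inner wX$.
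\end{proof}

For the second lemma we use Pr\'ekopa's theorem~\cite[Thm.~6]{prekopa}: if $\psi(z,t)$ is log-concave on $\R^d\times\R$, then $t\mapsto\int\psi(z,t)\,dz$ is log-concave.

\begin{lem}\label{lem:gap}
Let $Z$ have a log-concave density, and suppose that $\Delta:=Z_{i+1}-Z_i\ge0$. Then $H(t):=\PP(\Delta\ge t)$ satisfies $H(t+u)\le H(t)H(u)$ for $t,u\ge0$, and $\frac12\EX\Delta^2\le(\EX\Delta)^2$.
\end{lem}

\begin{proof}
Pr\'ekopa's theorem, applied to the density times $\mathbf 1\{z_{i+1}-z_i\ge t\}$, shows that $H$ is log-concave. As $H(0)=1$, this gives the first inequality. Integrating it over $t,u\ge0$ gives the second.
\end{proof}

\section{Proofs of the Growth Laws}\label{sec:proofs}

For $S_d$ and $B_d$, the vector $Z$ is a sorted normal or half-normal sample. For these two groups we may thus take $Z_i=Q(U_i)$, where $Q$ is the quantile function of the population. It satisfies $Q'\ge1/c$ and $\int_0^1Q^2=1$.

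\subsection{Proof of Theorem~\ref{thm:growth}}

\begin{proof}
If $d=1$, then $M_G=1$. Let $d\ge2$.

\emph{Upper bound on $\lambda_{\min}$, for all three groups.} We have $Z_1\le\dots\le Z_d$. Choose $i$ to minimize $\delta:=\mu_{i+1}-\mu_i\ge0$. By~\eqref{eq:trace},
\[
d^2\ \ge\ d\,\|\mu\|_2^2\ \ge\ \sum_{j<k}(\mu_k-\mu_j)^2\ \ge\ \delta^2\sum_{j<k}(k-j)^2=\delta^2\,\frac{d^2(d^2-1)}{12}.
\]
Testing $M_G$ on $e_{i+1}-e_i$ and using Lemma~\ref{lem:gap}, we get
\[
\lambda_{\min}(M_G)\le\tfrac12\EX(Z_{i+1}-Z_i)^2\le\delta^2\le\frac{12}{d^2-1}\le\frac{16}{d^2}.
\]

\emph{Lower bounds for $S_d$ and $B_d$.} Since $M_G\succeq\Cov(Z)$, Lemma~\ref{lem:floor} gives the lower bound on $\lambda_{\min}$. For $\lambda_{\max}$, fix $p\in(0,1)$, put $i:=\lceil pd\rceil$, and let $d\to\infty$. The sample quantile $Z_i$ tends to $Q(p)$ in probability. At least $d\min\{p,1-p\}$ coordinates of the sorted vector $Z$ have modulus at least $|Z_i|$, so $\EX Z_i^2\le1/\min\{p,1-p\}$. Hence $\mu_i\to Q(p)$, and Fatou's lemma gives
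\[
\liminf_{d\to\infty}\frac{\|\mu\|_2^2}{d}=\liminf_{d\to\infty}\int_0^1\mu_{\lceil pd\rceil}^2\,dp\ \ge\ \int_0^1Q^2=1 .
\]
Both bounds on $\lambda_{\max}$ now follow from~\eqref{eq:trace}.

\emph{The group $D_d$.} Its vector $Z$ is that of $B_d$ with the first coordinate multiplied by an independent fair sign. So $M_{D_d}=\frac12(M_{B_d}+JM_{B_d}J)$ with $J:=\diag(-1,1,\dots,1)$, and therefore $\lambda_{\min}(M_{D_d})\ge\lambda_{\min}(M_{B_d})$. In $\mu$, the smallest of $d$ positive coordinates is replaced by $0$. Thus $\|\mu\|_2^2$ loses at most a fraction $1/d$, and \eqref{eq:trace} applies as before.

\emph{The action $G'$ of $S_d$ on $\mathbf 1^\perp$.} Write $\xi=\xi'+\eta\,\mathbf 1/\sqrt d$, where $\xi'\in\mathbf 1^\perp$ and $\eta\in\R$ are independent standard Gaussians. Then ${\uparrow}\xi={\uparrow}\xi'+\eta\,\mathbf 1/\sqrt d$, so $M_{S_d}=M_{G'}\oplus1$. By~\eqref{eq:trace} the eigenvalues of $M_{G'}$ have average $1$, so adjoining the eigenvalue $1$ changes neither extreme.
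\end{proof}

\subsection{The Leading Constants}

The estimate $\sum_j(w_j-w_{j-1})^2\le4$ in Lemma~\ref{lem:floor} is almost an equality for long alternating vectors. Testing $M_G$ on such a vector, placed where the population density is largest, gives the exact asymptotics.

\begin{prop}\label{prop:sharp}
For the groups of Theorem~\ref{thm:growth}, $d^2\lambda_{\min}(M_G)\to1/(4c^2)$ and $\kappa_G/d^{3/2}\to2c$.
\end{prop}

\begin{proof}
Fix an even $m\ge2$. For $S_d$ put $k:=\lfloor d/2\rfloor$ and $p:=1/2$, and for $B_d$ put $k:=1$ and $p:=0$. For large $d$, let $\Delta_j:=Z_{k+j+1}-Z_{k+j}$, $1\le j\le m$. The variables $U_{k+1},\dots,U_{k+m+1}$ tend to $p$ in probability, and $Q'(u)\to1/c$ as $u\to p$. So $c\Delta_j/V_{k+j+1}\to1$ in probability, by the mean value theorem. The spacings have the joint law of $E_j/(E_1+\dots+E_{d+1})$, with $E_j$ i.i.d.\ standard exponential. It follows that
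\[
cd\,(\Delta_1,\dots,\Delta_m)\longrightarrow(E_1,\dots,E_m)\quad\text{in distribution}.
\]
In particular $\PP(cd\Delta_j\ge1)\le\frac12$ for large $d$, and then Lemma~\ref{lem:gap} gives $\PP(cd\Delta_j\ge n)\le2^{-n}$ for all $n\in\mathbb N$. Therefore all joint moments converge too.

Let $w:=\sum_{j=1}^m(-1)^j(e_{k+j+1}-e_{k+j})$, so that $\|w\|_2^2=4m-2$. Then
\[
d^2\lambda_{\min}(M_G)\ \le\ \frac{d^2\EX\inner wZ^2}{4m-2}\ \longrightarrow\
\frac{\EX\bigl(\sum_j(-1)^jE_j\bigr)^2}{c^2(4m-2)}=\frac{m}{c^2(4m-2)} .
\]
Since $w_1=0$, the bound for $B_d$ also holds for $D_d$. Letting $m\to\infty$ gives $\limsup_d d^2\lambda_{\min}(M_G)\le1/(4c^2)$, and Theorem~\ref{thm:growth} supplies the rest.
\end{proof}

\section{Optimal Constants of Piecewise-Linear Invariants}\label{sec:pl}

\subsection{Structure of the Maps}

The next fact is standard, and the proof is the usual one; compare \cite[\S5.1]{tsoukanis}.

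\begin{prop}\label{prop:cones}
If $h\colon\R^n\to\R^m$ is homogeneous piecewise linear, then $\R^n$ is a finite union of closed polyhedral cones on each of which $h$ is linear. In particular, $h$ is Lipschitz.
\end{prop}

\begin{proof}
Given $x$, one of the affine maps $z\mapsto L_iz+b_i$ agrees with $h$ at $tx$ for arbitrarily large $t$. Dividing by $t$ and letting $t\to\infty$ gives $h(x)=L_ix$. So we may take the maps to be linear and distinct. For each $i\ne j$, choose a hyperplane containing $\ker(L_i-L_j)$. On an open cell of this arrangement, the sets $\{h=L_i\}$ form a finite partition into relatively closed sets. The cell is connected, so $h$ equals a single $L_i$ on it, and hence on its closure. These closures are the required cones. Cutting a segment into pieces that each lie in one cone shows that $\max_i\|L_i\|_{\mathrm{op}}$ is a Lipschitz constant.
\end{proof}

\subsection{Existence of a Minimizing Pair}

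\begin{prop}\label{prop:attained}
Let $G\le O(d)$ be finite, and let $f\colon\R^d\to\R^m$ be $G$-invariant and homogeneous piecewise linear. Then the infimum $a(f)$ is attained at a pair of distinct orbits.
\end{prop}

\begin{proof}
Choose $(x_n,y_n)$ with $d_G(x_n,y_n)=1$ and $\|f(x_n)-f(y_n)\|_2\to a(f)$. After passing to a subsequence, these pairs lie in one closed polyhedral cone $K$ on which $F(x,y):=f(x)-f(y)$ is linear, and for each $g\in G$ the direction of $x_n-gy_n$ tends to a unit vector $u_g$. On the polyhedron
\[
P:=\{(x,y)\in K:\ \inner{u_g}{x-gy}\ge1\ \text{for all }g\in G\}
\]
we have $d_G\ge1$. For every $t>1$, the point $t(x_n,y_n)$ lies in $P$ for large $n$, because $\|x_n-gy_n\|_2\ge1$. Hence $\inf_P\|F\|_2\le a(f)$. Since $F(P)$ is closed, this infimum is attained at some $(x,y)\in P$. For this pair $[x]\ne[y]$ and $\|f(x)-f(y)\|_2/d_G(x,y)\le a(f)$, so equality holds.
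\end{proof}

\end{document}
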